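# ADMISSIBILITY OF BARRON DENSITY ESTIMATES IN REDUCED AND NON-REDUCED $\phi$-DIVERGENCES

Claude

*Autonomous unpublished manuscript*

Abstract: The Barron estimator adds one observation to each cell of a histogram. It is known to be consistent in large classes of $\phi$-divergences. We ask in which of them it is admissible, that is, cannot be uniformly improved. The function $\phi$ is assumed to be strictly convex, continuously differentiable, smooth near 1 with $\phi''(1)>0$, and of polynomial growth at zero and infinity.

For real analytic $\phi$ we prove that the estimator is admissible in the reduced (quantized) $\phi$-divergence for all sample sizes and all numbers of cells if and only if $\phi$ defines a power divergence. For every power divergence it is the Bayes estimator for an explicit prior. For the Jensen–Shannon, Jeffreys and Le Cam divergences it is inadmissible for each fixed number $m\ge3$ of cells and all sufficiently large samples. In the non-reduced $\phi$-divergence it is admissible for every $\phi$ in our class.

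Keywords: Barron density estimate, Add-one estimator, $\phi$-divergence errors, Power divergences, Admissibility.

## 1. DEFINITIONS AND THE PROBLEM

Let $Q$ be a known distribution on the real line with density $g$, and let $A_1,\dots,A_m$, $m\ge2$, be an interval partition with $Q(A_j)=1/m$. We observe $n$ independent variables with an unknown distribution $P\ll Q$ and density $f$. Put $p_j=P(A_j)$ and $N=n+m$. The vector $x$ of cell counts has multinomial probabilities $M_p(x)$. The *Barron estimator* $\widetilde Q_n$ has the density

$$\widetilde g_n=m\,b_j(x)\,g\quad\text{on }A_j,\qquad b_j(x)=\frac{x_j+1}{N}. \tag{1}$$

Following Hobza (n.d.), we distinguish its *reduced* and *non-reduced $\phi$-divergence errors*

$$D_\phi(b,p)=\sum_{j=1}^m p_j\,\phi\!\left(\frac{b_j}{p_j}\right),\qquad D_\phi(\widetilde Q_n,P)=\int f\,\phi\!\left(\frac{\widetilde g_n}{f}\right), \tag{2}$$

with the usual conventions at zero. The opposite order of arguments is obtained by passing to $t\phi(1/t)$.

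The expected error is called the *risk*. An estimator is *admissible* if no other estimator has a risk which is at most as large for all $P\ll Q$ and smaller for some $P$. Competitors may use the whole sample. Their values are probability vectors in the reduced problem and distributions dominated by $Q$ in the non-reduced problem.

Formula (1) does not involve $\phi$, and consistency theorems hardly distinguish one smooth $\phi$ from another. Our question is for which $\phi$ the estimator is admissible, and whether the answer depends on the choice between the two errors in (2).

We write $\Delta$ for the open probability simplex, $|y|=\sum_i y_i$, $p^x=\prod_i p_i^{x_i}$ and $(y)_s=y(y+1)\cdots(y+s-1)$.

## 2. KNOWN RELATED RESULTS

The estimator is due to Barron (1988). Its consistency was proved by Barron, *et al.* (1992) for the information divergence, by Györfi, *et al.* (1998) for the $\chi^2$-divergence, and by Berlinet, *et al.* (1998) for more general $\phi$. Hobza (n.d.) treated reduced divergences with $\phi$ of arbitrary polynomial growth, and we adopt his growth condition.

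The vector $b$ is Laplace's add-one estimator. It is Bayes in the information divergence $I(p,b)$ for the uniform prior, and in $\chi^2(b,p)$ for the Dirichlet prior with all parameters 2. Apart from these two conjugate cases, we know of no reduced $\phi$-divergence for which its admissibility has been established for all $n$ and $m$. Recent work on this estimator concerns deviation bounds (Mourtada, 2025; Louati, 2025). The admissibility results of Alam (1979) and Olkin and Sobel (1979) concern quadratic losses.

The Bayes rule for a power divergence and a given prior is described in (Corcuera and Giummolè, 1999). We need the inverse, a prior for a given rule. The closest result known to us is that of Barnes, *et al.* (2025), who construct non-conjugate priors with affine posterior medians for one Poisson observation. Our priors are built from laws whose Mellin transforms are powers of the gamma function, see (Berg, 2005).

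Studying admissibility through differential inequalities for an expanded risk is an idea found in (Brown, 1979) and (Ghosh and Sinha, 1981). Here the leading inequality does not decide the question. We use the expansion to all orders and convert it into domination at a finite sample size.

## 3. NEW ADMISSIBILITY RESULTS

The following conditions are in force throughout.

***G*-assumptions:** $\phi$ is strictly convex and continuously differentiable on $(0,\infty)$ and infinitely differentiable near 1. It is normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. For some $k$, $\phi(1/t)+\phi(t)=O(t^k)$ as $t\to\infty$.

We work with the functions

$$h(t)=-\phi'(1/t),\qquad H(u)=h(e^u),\qquad \rho=H''/H', \tag{3}$$

the last being defined near $u=0$. The function $h$ is continuous and strictly increasing, with $h(1)=0$ and $h'(1)=1$. By convexity, for some $k_0\ge1$,

$$|h(t)|\le C\,(t^{k_0}+t^{-k_0}). \tag{4}$$

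The *power divergence* of order $\alpha\in\mathbb R$ is given by $\phi''(t)=t^{-\alpha-1}$. Then $\rho\equiv\alpha$ and $h(t)=h_\alpha(t)=(t^\alpha-1)/\alpha$, with $h_0=\ln$. The orders $0,1$ give the two information divergences, $-1,2$ the two $\chi^2$-divergences, and $1/2$ the Hellinger divergence.

Strict convexity gives, for $p,b>0$ and $d\ge0$,

$$p\,\phi(d/p)-p\,\phi(b/p)\ge-(d-b)\,h(p/b), \tag{5}$$

with equality only for $d=b$. A *direction* is an array $v_j(x)$ with $\sum_jv_j(x)=0$ for every $x$. Its *gain* is

$$G_v(p)=\sum_xM_p(x)\sum_jv_j(x)\,h\big(p_j/b_j(x)\big),\qquad p\in\Delta. \tag{6}$$

*3.1 Admissibility in the reduced divergences*

**Theorem 1** *For every power divergence and all $n,m$, the Barron estimator is admissible in the reduced divergence and is Bayes for a proper prior on $\Delta$.*

**Theorem 2** *Let $\phi$ satisfy the G-assumptions, be real analytic on $(0,\infty)$, and not define a power divergence. Then there is $m_0$ such that for each $m\ge m_0$ and all $n\ge n_0(m)$ the Barron estimator is inadmissible in the reduced $\phi$-divergence.*

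Usually three cells suffice, and analyticity is then not needed. Put

$$\gamma=\tfrac1{24}\left[\rho(0)^2-1+\big(4-3\rho(0)\big)\rho'(0)-3\rho''(0)\right]. \tag{7}$$

**Theorem 3** *If $\phi$ satisfies the G-assumptions and $\gamma\,\rho'(0)\ne0$, then the conclusion of Theorem 2 holds with $m_0=3$.*

For a symmetric divergence $\rho-1/2$ is odd, so the condition reads $\rho'(0)\notin\{0,3/10\}$. The divergences of Österreicher and Vajda (2003) have

$$H'(u)=e^{u/2}\cosh(\beta u/2)^{1/\beta-2},\qquad \rho'(0)=\beta(1-2\beta)/4\le 1/32 .$$

Thus Theorem 3 covers all $0<\beta<\infty$ except the Hellinger case $\beta=1/2$, which falls under Theorem 1. In particular it covers the Jensen–Shannon divergence, $\beta=1$.

It also covers Le Cam's $\phi(t)=(t-1)^2/(t+1)$, where $\rho'(0)=-3/4$, and Jeffreys' $\phi(t)=\frac12(t-1)\ln t$, where $\rho'(0)=1/4$. So for $m\ge3$ and large $n$ the estimator is admissible in each of the two reduced information divergences but not in their sum.

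Theorem 1 is proved in Section 3.2. Section 3.3 shows that the estimator is inadmissible for large $n$ unless its Bayes equations can be solved by a formal power series in $1/N$. Sections 3.4 and 3.5 exclude such solutions.

*3.2 Priors for the power divergences*

*Proof of Theorem 1.* Put $k_\alpha(z)=\alpha/(1-e^{-\alpha z})>0$ for $z>0$, with $k_0(z)=1/z$ when $\alpha=0$. By the Lévy–Khintchine formula there is a random variable $\lambda>0$ with $E\lambda^s=e^{\psi(s)}$ for $s>\min(\alpha,0)-1$, where

$$\psi(s)=\int_0^\infty(e^{-sz}-1+sz)\,k_\alpha(z)\,e^{-z}\,\frac{dz}{z}.$$

For $s\ge0$, Frullani's integral gives

$$\psi(s+\alpha)-\psi(s)=\alpha\int_0^\infty\big(zk_\alpha(z)-e^{-sz}\big)e^{-z}\frac{dz}z=\alpha\ln(1+s)+\text{const},$$

and $\psi'(s)=\ln(1+s)$ if $\alpha=0$.

Take independent copies $\lambda_1,\dots,\lambda_m$ with sum $\Lambda$. Let $\mu$ be the law of $(\lambda_j/\Lambda)_j$ after reweighting by $\Lambda^{n+\alpha}/E\Lambda^{n+\alpha}$. The normalizing moment is finite because $E\lambda^{n+\alpha}<\infty$. For $\alpha\neq0$ and $|x|=n$,

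$$\int p^xp_j^\alpha\,d\mu=C\,E\Big[\lambda_j^\alpha\prod_i\lambda_i^{x_i}\Big]=C'(x_j+1)^\alpha\prod_ie^{\psi(x_i)} .$$

For $\alpha=0$ we have $E\big[\ln\big(\lambda_j/(x_j+1)\big)\prod_i\lambda_i^{x_i}\big]=0$. In both cases $\int p^xh_\alpha(p_j/b_j(x))\,d\mu$ does not depend on $j$. Hence

$$\int G_v\,d\mu=0\quad\text{for every direction }v. \tag{8}$$

Consider the densities equal to $mp_jg$ on $A_j$, with $p\in\Delta$. The counts are sufficient for this family, so a competitor $d$ defines a direction $v(x)=E(d-b\mid x)$. By (5), the risk of $d$ minus that of $b$ is at least $-G_v(p)$. The inequality is strict unless $d=b$ almost everywhere with respect to $Q^n$. Both assertions follow from (8). ∎

*3.3 Formal priors and domination*

Fix $m$ and put $\delta=1/N$. Let $E_y$ denote expectation when $p$ has the Dirichlet law with parameter $y=z/\delta$, where $z\in(0,\infty)^m$. Its central moments of order $k$ are $O(\delta^{k/2})$. Replacing a smooth function $F$ by its Taylor series at $z/|z|$ therefore defines $E_yF$ as a formal power series in $\delta$. For bounded $F$ this is the asymptotic expansion of the true expectation.

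For a smooth function $\pi$ on $\Delta$ define a series of 1-forms in the variable $b\in\Delta$ by

$$\mathcal A\pi=\delta^{-1}\sum_jE_{b/\delta}\big[\pi(p)\,h(p_j/b_j)\big]\,db_j=\sum_{i\ge0}\delta^i\mathcal A_i\pi .$$

The covariance of $p_j$ and $p_k$ is $\delta(b_j1_{\{j=k\}}-b_jb_k)+O(\delta^2)$, and $\sum_j db_j=0$. It follows that

$$\mathcal A_0\pi=\pi_0\,d(\pi/\pi_0),\qquad \pi_0=\prod_jb_j^{B_0},\qquad B_0=\frac{1-\rho(0)}2 .$$

**Definition 1** *A formal prior for $m$ cells is a series $\pi=\pi_0+\delta\pi_1+\cdots$ with smooth coefficients on $\Delta$ such that $\mathcal A\pi=0$.*

**Lemma 1** *If there is no formal prior for $m$ cells, then for all large $n$ the Barron estimator is inadmissible in the reduced $\phi$-divergence.*

*Proof.* Put $\Pi=p_1\cdots p_m$, and fix an integer $L\geq1$ with $h_{-L}\le h\le h_L$. Every large $L$ will do: near 1 because $\rho$ is bounded, and elsewhere by monotonicity and (4). We construct a direction with positive gain near the boundary of $\Delta$ and then compensate its loss in the interior.

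*Step 1: the boundary.* Let

$$v^0_j(x)=\Big(b_j(x)-\frac1m\Big)\frac{(n-mL)!}{n!}\prod_i x_i(x_i-1)\cdots(x_i-L+1).$$

Then $G_{v^0}=\Pi^LE^*\sum_j(b_j-1/m)h(t_j)$, where $t_j=p_j/b_j$ and under $E^*$ the vector $(x_i-L)_i$ is multinomial with parameters $n'=n-mL$ and $p$. Since $\sum_jb_jh_L(t_j)\ge\sum_jb_j(t_j-1)=0$,

$$\sum_j\Big(b_j-\frac1m\Big)h(t_j)\ge-\frac1m\sum_jh_L(t_j)-\sum_j1_{\{b_j>1/m\}}\,(h_L-h_{-L})(t_j).$$

Each term of the last sum has expectation $O(\delta)$, uniformly in $p$. For $p_j\ge4^{-2m}$ the term is at most $C(b_j-p_j)^2$. For smaller $p_j$ it is at most $Cp_j^{-L}$, and for large $n$ it is nonzero with probability at most $2^np_j^{n/(2m)}$.

Next, with $x'=x_j-L$,

$$t_j^L\le\frac{(Np_j)^L}{(x'+1)_L}\Big(1-\frac1{x'+L+1}\Big).$$

Let $U$ be binomial with parameters $n'+L$ and $p_j$. A shift of the summation index and Jensen's inequality give

$$E^*t_j^L\le\frac{N^L}{(n'+1)_L}\,E\Big(1-\frac1{U+1}\Big)\le(1+C\delta)\Big(1-\frac1{1+Np_j}\Big).$$

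Hence $G_{v^0}/\Pi^L\ge[mL(1+N\min_jp_j)]^{-1}-C\delta$. So there is a compact set $\Delta_0\subset\Delta$ such that, for large $n$,

$$G_{v^0}\ge\delta\,\Pi^L\ \text{ off }\Delta_0,\qquad G_{v^0}\ge-C\delta\ \text{ on }\Delta_0. \tag{9}$$

*Step 2: expansion of the gain.* A smooth compactly supported tangent field $V$ on $\Delta$ defines the direction $V(b(x))$. There are differential operators $\mathcal G_i$ with smooth coefficients such that, for every $k$ and uniformly on $\Delta$,

$$G_V=\sum_{i<k}\delta^{i+1}\mathcal G_iV+O(\delta^{k+1}\Pi^L). \tag{10}$$

On compact sets this follows from Taylor's formula at $b=p$. Near the boundary, every $x$ with $V(b(x))\neq0$ satisfies $M_p(x)\le m^n(\min_jp_j)^{cn}$ for some $c>0$, which absorbs the growth (4).

Put $\mathcal G=\sum\delta^i\mathcal G_i$. As a function of $p$, $M_p(x)$ is $n!/(N-1)!$ times the Dirichlet density with parameter $Nb(x)$. Riemann sums of smooth compactly supported functions agree with the integrals to all orders in $\delta$. Integrating (10) against a smooth $\pi$, cut off away from the support of $V$, we obtain

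$$\int\pi\,\mathcal GV=\prod_{i=1}^{m-1}(1-i\delta)^{-1}\int\langle\mathcal A\pi,V\rangle . \tag{11}$$

In particular $\mathcal G_0V=-\pi_0^{-1}\operatorname{div}(\pi_0V)$.

*Step 3: the interior.* Closed forms on $\Delta$ are exact, and by assumption the recursive solution of $\mathcal A\pi=0$ breaks down. So for some $d\ge1$ there is $\pi=\sum_{i<d}\delta^i\pi_i$ with $\mathcal A\pi=\delta^d\pi_0\,\omega+O(\delta^{d+1})$, where $\omega$ is not closed. In affine coordinates take $\pi_0V_0=(\partial_k\eta)e_j-(\partial_j\eta)e_k$. For suitable $j,k$ and a suitable test function $\eta$,

$$\mathcal G_0V_0=0,\qquad c=\int\langle\omega,\pi_0V_0\rangle>0 .$$

Choose a test function $\chi\ge0$ which is positive on $\Delta_0$ and has $\int\pi_0\chi=1$. A test function with integral zero is the divergence of a smooth compactly supported field. Thus every test function has the form $\mathcal G_0V+\text{const}\cdot\chi$, and we can choose $V_1,V_2,\dots$ successively so that

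$$\mathcal G\Big(\sum\delta^iV_i\Big)=\Big(\sum c_i\delta^i\Big)\chi .$$

Integration against $\pi$ and (11) show that $\sum c_i\delta^i=c\,\delta^d+O(\delta^{d+1})$. For $V=\sum_{i\le d+2}\delta^iV_i$ and large $n$, (10) gives

$$G_V\ge\tfrac c2\,\delta^{d+1}\chi-C\delta^{d+4}\,\Pi^L .$$

By (9), the direction $v=V+\delta^{d+2}v^0$ therefore satisfies, for large $n$,

$$G_v\ge\tfrac12\delta^{d+3}\,\Pi^L\quad\text{on }\Delta. \tag{12}$$

*Step 4: domination.* Fix a large $n$. We have $v(x)=0$ unless all $x_i\ge L$. If $x_j\le2L$, then $V(b(x))=0$ and $v_j(x)\le0$. In these terms Step 1 bounded $h$ by $h_L$, so (12) remains true when $h$ is replaced there by $h_L$.

For small $\varepsilon>0$, $b+\varepsilon v$ takes values in $\Delta$. By (5), the risk of $b$ exceeds that of $b+\varepsilon v$ by at least

$$\varepsilon\sum_xM_p(x)\sum_jv_j(x)\,h\Big(\frac{p_j}{b_j(x)+\varepsilon v_j(x)}\Big).$$

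Make the same replacement, which can only decrease this sum, and divide by $\varepsilon\Pi^L$. Since $t^{L+1}h(t)\to0$ as $t\to0$, the result extends to a jointly continuous function of $p\in\overline\Delta$ and small $\varepsilon\ge0$. At $\varepsilon=0$ it is at least $\delta^{d+3}/2$. Hence for some $\varepsilon>0$ the estimator $b+\varepsilon v$ has strictly smaller risk on all of $\Delta$. For $p$ on the boundary the two estimators coincide almost surely. ∎

*3.4 The structure of formal priors*

Let $\pi$ be a formal prior and put $W(y)=\ln E_y\pi$. This is a series in $\delta$ whose coefficients are smooth in $z=\delta y$. For $s=0,1,\dots$ we have

$$E_y[p_j^s\pi]=\frac{(y_j)_s}{(|y|)_s}\,E_{y+se_j}\pi .$$

Summing over the cells with $s=1$ gives

$$\sum_iy_i\big(e^{W(y+e_i)-W(y)}-1\big)=0 . \tag{13}$$

Write $\partial_j=\partial/\partial y_j=\delta\,\partial/\partial z_j$. On $|z|=1$ the same identity gives $E_y[(p_j/z_j)^s\pi]/E_y\pi=e^{K_j(s)}$, where

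$$K_j(s)=\ln\frac{(y_j)_s}{y_j^s}-\ln\frac{(N)_s}{N^s}+\sum_{l\ge1}\frac{s^l}{l!}\,\partial_j^lW .$$

Here $K_j=O(\delta)$, and each coefficient is a polynomial in $s$. At each order only finitely many Taylor coefficients of $h$ matter, so by linearity we may pass from the powers $t^s=e^{su}$ to $h$. The equation $\mathcal A\pi=0$ becomes

$$e^{K_j(\partial_u)}H(0)\ \text{ does not depend on } j\ \text{ when }|z|=1. \tag{14}$$

To compare different $m$ we use the variables

$$\xi=1/y_j,\qquad r=|z|,\qquad\sigma_k=\delta\sum_iy_i^{-k}\quad(k\ge0),$$

so that $\sigma_0=m\delta$. Let $\mathcal R$ be the ring of formal power series in the indeterminates $\delta,\sigma_0,\sigma_1,\dots$ whose coefficients are smooth functions of $r>0$. We give $\delta$ and $\xi$ degree 1 and $\sigma_k$ degree $k+1$. These are their orders in $\delta$ after substitution. On $\mathcal R[[\xi]]$ the derivative $\partial_j$ acts as

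$$D=-\xi^2\partial_\xi+\delta\nabla,\qquad\nabla=\partial_r-\sum_{k\ge1}k\,\xi^{k+1}\partial_{\sigma_k}.$$

The operation $\delta\sum_jy_j(\cdot)$ acts as the $\mathcal R$-linear map $\Sigma$ with $\Sigma1=r$ and $\Sigma\xi^{k+1}=\sigma_k$. On $\mathcal R$, the radial derivative $\sum z_i\,\partial/\partial z_i$ acts as $\mathcal E=r\partial_r-\sum k\sigma_k\partial_{\sigma_k}$.

We look for $W$, up to a term free of $z$, in the form

$$W=B\sum_i\ln(z_i/r)+\delta^{-1}S,\qquad B\in\mathbb R[[\delta,\sigma_0]],\quad S\in\mathcal R, \tag{15}$$

where $S$ has only terms of degree at least 2. Then $\partial_jW=w=B(\xi-\sigma_0/r)+\nabla S$, each $K_j$ is given by one series $K$, and (13) reads

$$\mathcal ES=-\Sigma\Big(\exp\Big(\sum_{l\ge1}D^{l-1}w/l!\Big)-1-w\Big). \tag{16}$$

**Lemma 2** *If formal priors exist for infinitely many $m$, then (15) holds for all of them with the same $B$ and $S$. Equation (16) holds identically in $\mathcal R$, and at $r=1$ the series $e^{K(\partial_u)}H(0)$ is free of $\xi$.*

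*Proof.* Write $W=\sum\delta^iW_i$. The term $W_0=B_0\sum\ln(z_i/r)$ has the required form. Let $d\ge2$ and suppose that $W_0,\dots,W_{d-2}$ have it.

At order $\delta^d$, the function $W_{d-1}$ enters (14) only through $\partial_j(\delta^{d-1}W_{d-1})$, with the factor $H'(0)=1$. So on $r=1$, writing $\xi_j=1/y_j$,

$$\partial_j(\delta^{d-1}W_{d-1})=\sum_{l=0}^{d-1}a_l\,\xi_j^{l+1}+(\text{a term independent of }j).$$

Here $a_l$ is a homogeneous polynomial of degree $d-l-1$ in $\delta,\sigma_0,\sigma_1,\dots$. It is computed from the earlier terms and does not depend on $m$. The tangential derivatives $\partial_1-\partial_3$ and $\partial_2-\partial_3$ commute, which gives

$$\sum_{k\ge1,\ l\ge0}k\,\frac{\partial a_l}{\partial\sigma_k}\,\det\big(1,\ \xi_i^{k+1},\ \xi_i^{l+1}\big)_{i=1,2,3}=0 . \tag{17}$$

For $m\ge d+4$ the functions $z_1,z_2,z_3$ and $\sum_i z_i^{-k}$, $1\le k\le d$, are functionally independent on $\Delta$, by a generalized Vandermonde determinant. Since $\sigma_0/\delta$ takes infinitely many values, (17) is a polynomial identity. The coefficient of $\xi_1^{k+1}\xi_2^{l+1}\xi_3^0$ yields

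$$k\,\partial_{\sigma_k}a_l=l\,\partial_{\sigma_l}a_k\qquad(k,l\ge0). \tag{18}$$

Thus $a_0$ involves only $\delta$ and $\sigma_0$, and we take it as the next term of $B$. Moreover $a_k=-k\,\partial_{\sigma_k}S_d$ for $k\ge1$, with a homogeneous polynomial $S_d$ of degree $d$. This gives (15) at the present order on $r=1$.

The degree $d$ part of the right side of (16) contains only earlier terms. Extend $S_d$ to $r>0$ by solving (16) in degree $d$, which is a linear ordinary differential equation for each coefficient. By (13), the two sides of (15) then have the same radial derivative at this order, so they agree everywhere. The two identities in the lemma hold by construction. ∎

We now separate the contribution of the Dirichlet prior $\prod p_i^B$, namely

$$W_B=\sum_i\ln\frac{\Gamma(y_i+B)}{\Gamma(y_i)}-\ln\frac{\Gamma(|y|+mB)}{\Gamma(|y|)} .$$

By Stirling's series, $W_B$ has the form (15) with the same $B$. It satisfies (13) for all $m$, and hence (16) identically. Write $W=W_B+\delta^{-1}T$ with $T\in\mathcal R$. Adjusting the term free of $z$, we may assume that $T$ vanishes when $r=1$ and $\sigma_1=\sigma_2=\dots=0$. At $r=1$,

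$$e^{K(s)}=\prod_{i=0}^{s-1}\frac{1+(B+i)\xi}{1+B\sigma_0+i\delta}\ \cdot\ \exp\Big(\sum_{l\ge1}\frac{s^l}{l!}D^{l-1}\nabla T\Big). \tag{19}$$

*Proof of Theorem 3.* Suppose that a formal prior exists for one $m\ge3$. For $d=2$ the relations (18) hold trivially, so that step of the induction is valid for this single $m$. For $d=3$, the only $\sigma_k$ with $k\geq 1$ that can occur in the $a_l$ is $\sigma_1$, through a term $a\sigma_1$ of $a_0$. The determinant $\det(1,\xi_i^2,\xi_i)$ does not vanish identically on $\Delta$, so (17) forces $a=0$.

We compute $a$ from the polynomials of the induction, modulo $\delta$ and $\sigma_0$. Subtracting (16) for $W_B$ from (16) for $W$ gives $\mathcal ET=0$ in degree 2. So in this degree $T=-c\,r\sigma_1$ for a constant $c$, and

$$e^{K(s)}=\prod_{i=0}^{s-1}\big(1+(B_0+i)\xi\big)\cdot\exp\big(cs(\xi^2-\sigma_1)+as\,\xi\sigma_1+\cdots\big).$$

The omitted terms do not affect the coefficients of $\xi^2$ and $\xi\sigma_1$. With $\alpha=\rho(0)$, these coefficients are

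$$s\Big[\frac{(s-1)(s-\alpha)^2}8-\frac{s^2-1}{24}+c\Big]\qquad\text{and}\qquad as-\frac c2\,s^2(s-\alpha).$$

By construction, both give zero when applied to $H$ at 0 with $s=\partial_u$. We have

$$H'(u)=e^{\alpha u}\big(1+\rho'(0)u^2/2+\rho''(0)u^3/6+\cdots\big).$$

The first condition therefore reads

$$\frac{(\alpha-1)\rho'(0)+\rho''(0)}8-\frac{\alpha^2-1+\rho'(0)}{24}+c=0,$$

that is, $c=\gamma$. The second gives $a=\gamma\rho'(0)/2\neq0$. So no formal prior exists, and Lemma 1 applies. ∎

*3.5 Characterization of the power divergences*

We first show that, unless $\rho$ is constant, the formal priors of Lemma 2 must be Dirichlet priors. Then we exclude those. Below, $Y_a$ denotes a gamma variable with shape $a$ and unit scale.

**Lemma 3** *In the situation of Lemma 2, if the Taylor series of $\rho$ at 0 is not constant, then $T=0$.*

*Proof.* By (19), $K(s)=K^0(s)+\xi\big(s(s-1)/2+Bs\big)+O(\xi^2)$, where

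$$K^0(s)=-\sum_{i=0}^{s-1}\ln(1+B\sigma_0+i\delta)+\sum_{l\ge1}\frac{s^l}{l!}\,\delta^{l-1}\,\partial_r^lT\big|_{r=1}.$$

Write $\langle F\rangle=e^{K^0(\partial_u)}F(0)$. The coefficient of $\xi$ in $e^{K(\partial_u)}H(0)$ vanishes, which means that

$$\langle F\rangle=0\qquad\text{for }F=H''+(2B-1)H' .$$

For $k\ge1$ the series $B$ is free of $\sigma_k$, so differentiation yields

$$\sum_{l\ge1}\frac{\delta^{l-1}}{l!}\,\partial_r^l\partial_{\sigma_k}T\big|_{r=1}\,\langle F^{(l)}\rangle=0 . \tag{20}$$

Give $\delta$ an integer weight $q\ge1$, to be chosen later, and let $\xi$ and $\sigma_k$ keep their degrees as weights. Let $\nu$ denote the least weight occurring in a series. Suppose that $T\ne0$, and let $T_*$ be its part of least weight.

The maps $\nabla$ and $\Sigma$ do not lower $\nu$, the map $D$ raises it, and $\nu(w)\ge1$ for both $W$ and $W_B$. Subtracting their equations (16) therefore gives $\mathcal ET_*=0$. So $T_*$ is a linear combination of monomials

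$$r^{e}\,\delta^i\prod_k\sigma_k^{n_k},\qquad e=\sum_k kn_k,$$

and $e>0$ by the normalization of $T$. Choose $k\ge1$ such that $\sigma_k$ occurs in $T_*$. Then $\nu(\partial_r^l\partial_{\sigma_k}T|_{r=1})$ equals $\nu(T)-k-1$ for $l=1$ and is at least as large for $l\geq2$. Hence (20) implies

$$\nu\langle F'\rangle\ \ge\ \min_{l\ge2}\big\{(l-1)q+\nu\langle F^{(l)}\rangle\big\}. \tag{21}$$

We show that (21) fails for a suitable $q$. At $\delta=0$ we have $K^0(s)=u_0s$, where $u_0$ is a series in the $\sigma_k$ without constant term.

*Case $u_0\ne0$.* At $\delta=0$ the equation $\langle F\rangle=0$ says that $1-2B=\rho(u_0)$, and consequently

$$\langle F'\rangle\big|_{\delta=0}=H'(u_0)\,\rho'(u_0)\ne0 .$$

So $\nu\langle F'\rangle$ is bounded independently of $q$, and (21) fails for large $q$.

*Case $u_0=0$.* At $\delta=0$ we then have $e^{K(1)}=1+\sum_{k\ge1}c_k\xi^k$, where the $c_k$ are series in $\sigma_0,\sigma_1,\dots$. Equation (16) says that $\sum_k c_k\sigma_{k-1}=0$, and its linear terms show that no $c_k$ has a constant term.

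Now set $\delta$ and all $\sigma_k$ to zero. Then $K(1)=\sum_l(-\xi^2\partial_\xi)^{l-1}w/l!=0$, and the lowest power of $\xi$ shows that $w=0$. Hence $e^{K(s)}=(y)_s/y^s$ with $y=1/\xi$. These are the moments of $Y_y/y$, so by Lemma 2 the expansion of $E\,h(Y_y/y)$ in powers of $\xi$ is constant.

As $\rho$ is not constant, $h(t)=(t-1)+c(t-1)^\kappa+\cdots$ with $c\ne0$ and $\kappa\ge2$. An even $\kappa$ would contribute the leading term $c(\kappa-1)!!\,\xi^{\kappa/2}$ to that expansion. So $\kappa$ is odd.

Return to the full series and take $q=1$. The coefficient of $s^l$ in $K^0$ has weight at least $\max(1,l-1)$, and that of $s^2$ begins with $-\delta/2$. Therefore $\nu\langle u^i\rangle\ge i/2$, with equality for even $i$. Since

$$F=\big(c\kappa(\kappa-1)u^{\kappa-2}+\cdots\big)+2BH',$$

the equation $\langle F\rangle=0$ gives $\nu(B)\ge(\kappa-2)/2$. It follows that

$$\nu\langle F'\rangle=\frac{\kappa-3}2,\qquad\nu\langle F^{(l)}\rangle\ge\frac{\kappa-2-l}2 .$$

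The right side of (21) is thus at least $(\kappa-2)/2$, a contradiction. ∎

*Proof of Theorem 2.* By analyticity, the Taylor series of $\rho$ is not constant. By Lemma 1, it suffices to derive a contradiction from the existence of formal priors for infinitely many $m$. In that situation (19) holds with $T=0$, by Lemma 3.

Suppose first that $B=0$. Substituting $\xi=\delta$ gives $e^{K(s)}=1$. Substituting $\xi=\delta\tau$, where $\tau=1/(1+\delta)$, gives $e^{K(s)}=(1+s\delta)\tau^s$. Both must give the same value of $e^{K(\partial_u)}H(0)$, so

$$h(\tau)+(1-\tau)h'(\tau)=h(1)=0$$

as a power series. This forces $h(t)=t-1$, which is excluded.

Now let $B\ne0$ and put $u=-\ln(1+B\sigma_0)$, a nonzero multiple of $\sigma_0$. Then

$$e^{K(s)}=e^{us}\prod_{i=0}^{s-1}\frac{1+(B+i)\xi}{1+i\delta e^u}.$$

The coefficient of $\xi^k$, $k\ge1$, in the series of Lemma 2 gives an equation $\Phi_k(u,B,\delta)=0$, where $\Phi_k$ is a polynomial in $B$ over $\mathbb R[[u,\delta]]$. The polynomial $\Phi_1$ is affine with invertible leading coefficient. So $B=\widehat B(u,\delta)$ for a series with $\widehat B(u,0)=(1-\rho(u))/2$.

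A nonzero series in $u,\delta$ stays nonzero when $u$ is replaced by a nonzero multiple of $\sigma_0$, as its lowest power of $u$ shows. Hence $\Phi_k(u,\widehat B(u,\delta),\delta)$ vanishes identically.

Put $\delta=0$ and $\widehat B(u)=(1-\rho(u))/2$. By analyticity, $\Phi_k(u,\widehat B(u),0)=0$ for all $k\ge1$ and all real $u$ in a neighborhood of 0. By (4), these numbers are the coefficients of a true asymptotic expansion. We conclude that, as $y\to\infty$,

$$E\,h\big(e^uY_{y+\widehat B(u)}/y\big)-h(e^u)=O(y^{-k})\quad\text{for every }k. \tag{22}$$

Fix such a $u$. The formula $\zeta=\operatorname{sign}(t-1)\sqrt{2(t-1-\ln t)}$ defines an analytic diffeomorphism of $(0,\infty)$ onto $\mathbb R$. Up to a factor of order $\sqrt y$, the left side of (22) equals

$$\int_{\mathbb R}\zeta J(\zeta)\,e^{-y\zeta^2/2}\,d\zeta,\qquad J(\zeta)=t^{\widehat B(u)}\,\frac{h(e^ut)-h(e^u)}{t-1}>0 .$$

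By Laplace's method all odd derivatives of $J$ vanish at 0. Since $J$ is analytic, it is even on $\mathbb R$.

As $\zeta\to+\infty$, monotonicity of $h$ and (4) give $\ln J(\zeta)=O(\ln\zeta)$. By evenness $\ln J(\zeta)=O(\ln|\zeta|)$ also as $\zeta\to-\infty$, where $\ln t\sim-\zeta^2/2$. Therefore

$$\widehat B(u)=\lim_{t\to0}\frac{\ln|h(e^ut)-h(e^u)|}{\ln(1/t)}=\lim_{t\to0}\frac{\ln(1+|h(t)|)}{\ln(1/t)} .$$

The last limit does not depend on $u$. So $\rho$ is constant near 0, a contradiction. ∎

*3.6 Admissibility in the non-reduced divergences*

Without quantization the true density may oscillate inside the cells, and this rules out every improvement.

**Theorem 4** *For every $\phi$ satisfying the G-assumptions and all $n,m$, the Barron estimator is admissible in the non-reduced $\phi$-divergence.*

*Proof.* Using the distribution function of $Q$, we may assume that $Q$ is uniform on $[0,1]$. Let $\widetilde g_n+e$ be a competitor whose risk is nowhere larger. Here $e$ is an integrable function of the argument $s_0$ and the sample $s_1,\dots,s_n$. For every density $f$ bounded away from 0 and $\infty$, (5) gives

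$$\int_{[0,1]^{n+1}}e\cdot h\big(f(s_0)/\widetilde g_n(s_0)\big)\prod_{i=1}^nf(s_i)\,ds\ \ge0, \tag{23}$$

with strict inequality unless $e=0$ almost everywhere.

Let $v_j(x)$ be the conditional mean of $\int_{A_j}e\,ds_0$ under $Q^n$, given the counts $x$. This is a direction. If $f=mp_j$ on each $A_j$, the left side of (23) is $G_v(p)$. So it suffices to prove that $G_v\equiv0$. Suppose otherwise.

Fix $p\in\Delta$, and let $\tau_j$ be a random variable with mean $p_j$ and values in a compact subset of $(0,\infty)$. On $A_j$ let $f$ be periodic with period $1/(km)$ and with values distributed as $m\tau_j$. On each product of cells, the factor multiplying $e$ in (23) is a product of bounded periodic functions of separate variables. As $k\to\infty$ it converges weak-star to the product of their means. Thus

$$\sum_jE\,\Psi_j(\tau_j)\ge0,\qquad\Psi_j(\tau)=\sum_xM_p(x)\,v_j(x)\,h\big(\tau/b_j(x)\big). \tag{24}$$

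Let $x^*$ be the lexicographically smallest $x$ with $v(x)\ne0$. We shall find numbers $\theta_j(x)$, independent of $p$, such that the $\theta_j(x^*)$ are nonzero and of one sign, and

$$\sum_xM_p(x)\,v_j(x)\,\theta_j(x)\ge0\quad\text{for all }j\text{ and all }p\in\Delta. \tag{25}$$

For $p_i$ proportional to $\varepsilon^{(n+1)^{m-i}}$ and $\varepsilon\to0$, we have $M_p(x)/M_p(x^*)\to0$ for every lexicographically larger $x$. So (25) gives $v_j(x^*)\theta_j(x^*)\ge0$ for all $j$. As $\sum_jv_j(x^*)=0$, this yields the contradiction $v(x^*)=0$. There are three cases.

*(a) $h(0+)=-\infty$.* Let $\tau_j$ take the values $\tau$ and $2p_j-\tau$ with equal probabilities, and let the other $\tau_i$ be constant. By (24), $\Psi_j(\tau)$ is bounded below as $\tau\to0$. By (4), $h(\tau)/h(N\tau)$ stays bounded along some sequence $\tau\to0$. Since $1\le1/b_j\le N$, along a subsequence the ratios $h(\tau/b_j(x))/|h(N\tau)|$ have finite limits $\theta_j(x)\le-1$. These satisfy (25).

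*(b) $\limsup_{t\to\infty}h(t)/t=\infty$.* Let $\tau_j$ have two values, one of them a large $\tau$ with probability $p_j/(2\tau)$, and let the other $\tau_i$ be constant. By (24), $\Psi_j(\tau)/\tau$ is bounded below as $\tau\to\infty$.

There is a sequence $\tau\to\infty$ with $h(\tau)/\tau\to\infty$ and $h(N\tau)\le N^{k_0+1}h(\tau)$. To obtain it, start where $h(\tau)/\tau$ is large and multiply $\tau$ by $N$ as long as the second condition fails. This increases $h(\tau)/\tau$, and it stops by (4). Along a subsequence the ratios $h(\tau/b_j(x))/h(\tau)$ have finite limits $\theta_j(x)\ge1$, which satisfy (25).

*(c) $h(0+)$ is finite and $h(t)=O(t)$ at infinity.* Adding a constant to $h$ changes neither (24) nor $G_v$, so let $h(0+)=0$. By continuity, the $\tau_i$ may now take the value 0. Let $Z_R$ have density $z^{-2}/\ln R$ on $[R,R^2]$ and its remaining mass at 0. Then $EZ_R=1$, and along a sequence $R\to\infty$,

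$$E\,h(tZ_R)=\frac t{\ln R}\int_{Rt}^{R^2t}\frac{h(s)}{s^2}\,ds\to ct\quad\text{for all }t>0,$$

with one constant $c$.

Taking $\tau_i=p_iZ_R$ in (24) gives $cG^1_v\ge0$, where $G^1_v$ is the gain (6) with $h(t)$ replaced by $t$. Since $b$ is the posterior mean for the uniform prior, $G_v^1$ has integral zero over $\Delta$. Hence $cG_v^1\equiv0$. As $G_v\not\equiv0$, the function $\bar h(t)=h(t)-ct$ is nonzero at some $t_0>0$.

Now change $\tau_j$ alone. Let it equal a given $\tau>0$ with a small probability $\eta$, and $Z_R(p_j-\eta\tau)/(1-\eta)$ otherwise. In the limit (24) becomes

$$\sum_xM_p(x)\,v_j(x)\,\bar h\big(\tau/b_j(x)\big)\ge0 .$$

The choice $\tau=t_0b_j(x^*)$ gives (25) with $\theta_j(x^*)=\bar h(t_0)$ for all $j$. ∎

Theorem 1 extends the two conjugate cases of Section 2 to all real orders. Theorem 2 shows that no other analytic $\phi$ satisfying the G-assumptions can be added. Theorem 4 shows that this restriction comes from quantization alone.

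The inadmissibility results have limits. They concern fixed $m$ and large $n$, and hence also sequences $m_n\to\infty$ which grow slowly enough, but we have no bound on $n_0(m)$. The improvement constructed is of high order in $1/n$, and we claim no practical gain from it. The reduced problem with two cells and a non-power $\phi$ is not settled here.

REFERENCES

Alam, K. (1979). Estimation of multinomial probabilities, *Annals of Statistics*, vol. **7**, no. 2, pp. 282-283.

Barnes, L.P., Dytso, A. and Poor, H.V. (2025). Linearity-inducing priors for Poisson parameter estimation under $L^1$ loss, arXiv:2505.21102.

Barron, A.R. (1988). *The convergence in information of probability density estimators*, IEEE International Symposium on Information Theory, Kobe.

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Transactions on Information Theory*, vol. **38**, no. 5, pp. 1437-1454.

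Berg, C. (2005). On powers of Stieltjes moment sequences, I, *Journal of Theoretical Probability*, vol. **18**, pp. 871-889.

Berlinet, A., Vajda, I. and van der Meulen, E.C. (1998). About the asymptotic accuracy of Barron density estimates, *IEEE Transactions on Information Theory*, vol. **44**, no. 3, pp. 999-1009.

Brown, L.D. (1979). A heuristic method for determining admissibility of estimators, with applications, *Annals of Statistics*, vol. **7**, pp. 960-994.

Corcuera, J.M. and Giummolè, F. (1999). A generalized Bayes rule for prediction, *Scandinavian Journal of Statistics*, vol. **26**, pp. 265-279.

Ghosh, J.K. and Sinha, B.K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem, *Annals of Statistics*, vol. **9**, pp. 1334-1338.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in $\chi^2$-divergence, *Statistics*, vol. **32**, pp. 31-57.

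Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation, Prague.

Louati, S. (2025). Estimation of discrete distributions with high probability under $\chi^2$-divergence, arXiv:2510.25400.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass, arXiv:2504.21787.

Olkin, I. and Sobel, M. (1979). Admissible and minimax estimation for the multinomial distribution and for $k$ independent binomial distributions, *Annals of Statistics*, vol. **7**, no. 2, pp. 284-290.

Österreicher, F. and Vajda, I. (2003). A new class of metric divergences on probability spaces and its applicability in statistics, *Annals of the Institute of Statistical Mathematics*, vol. **55**, no. 3, pp. 639-653.
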